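\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\gl}{\underline{\gamma}}
\newcommand{\gnc}{\gamma_{\mathrm{nc}}}
\newcommand{\kmm}{\kappa_{\mathrm{mm}}}

\title{\LARGE \bf The Regret of $\mathcal{H}_{\infty}$ Control Relative to the Best Causal Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic regret of the state feedback $\Hinf$ controller is known to be bounded by a linear plus a quadratic term in the gap between the realized and the worst-case disturbance. We show that it is exactly a quadratic form in this gap, and compare its gain with the smallest one that any causal policy can achieve. For a linear system with $n$ states, a finite or infinite horizon, and any attenuation level $\gamma$ above the optimal one, the ratio of the two gains is at most $4n^2\gamma^2/(\gamma^2-\gnc^2)$, where $\gnc$ is the noncausal attenuation level. The constant $4n^2$ cannot be lowered for any $n$. For $n\geq2$ it cannot be lowered below $(2n-3)^2$ even when $\gnc/\gamma\in(0,1)$ is fixed. When the initial state admits a saddle point at such a level, we also construct a minimax controller with a dimension-free ratio, whose leading term is sharp as the level approaches the optimal one.
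\end{abstract}

\section{INTRODUCTION}

We study linear time-invariant systems with quadratic costs and disturbances of finite energy. The $\Hinf$ controller minimizes the largest cost that such a disturbance can cause \cite{basar,green}. Its conservatism on other disturbances can be measured by \textit{dynamic regret}, the excess of its cost over that of a controller that knows the disturbance in advance. Our aim is to determine how much of this regret another causal controller could avoid.

The optimal offline controller, and expressions for the regret against it, appear in \cite{goelpower,foster,zhang}. Controllers that minimize the regret per unit of disturbance energy are derived in \cite{goel,sabag}, and the optimal value is identified in \cite{sabag} as a squared Hankel norm, denoted here by $\sigma^2$. The regret of the $\Hinf$ controller is compared with this value there by simulation. More recently, \cite{liu} shows that the optimal $\Hinf$ level and the optimal regret approach their noncausal limits as disturbance preview grows. The minimax problem with a nonzero initial state is treated in \cite{didinsky,mannini}.

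The closest result is due to Karapetyan, Iannelli and Lygeros \cite{kil}. They introduce the \textit{disturbance-reality gap} $\Delta w$ between the realized and the worst-case disturbance. For initial states that admit a saddle point, they bound the regret of the $\Hinf$ controller by
\begin{equation}
k_1\|\Delta w\|+k_2\|\Delta w\|^2. \label{eq:old}
\end{equation}
The constants involve the size of the initial state, norms of Riccati and Lyapunov solutions, and closed-loop decay rates. We know of no earlier bound on this regret by a multiple of the optimal one.

In this work \eqref{eq:old} is replaced, for every horizon, initial state and level $\gamma$ above the optimal level $\gl$, by
\begin{equation}
\min\Big\{\gamma^2,\ \frac{4n^2\gamma^2}{\gamma^2-\gnc^2}\,\sigma^2\Big\}\,\|\Delta w\|^2 \label{eq:new}
\end{equation}
(Theorem \ref{th:main}). Here $n$ is the state dimension and $\gnc\leq\gl$ is the attenuation level of the offline controller. Removing the linear term is the elementary part. The main point is that no causal policy has a coefficient below $\sigma^2$ over all finite energy disturbances. The $\Hinf$ controller is thus regret-optimal up to a factor that depends only on $n$ and $\gnc/\gamma$. Theorem \ref{th:tight} shows, in the infinite horizon, that this factor is sharp as $\gnc/\gamma\to0$ for each $n$, and as $n\to\infty$ for each value of $\gnc/\gamma$. Theorem \ref{th:mm} considers all solutions of the minimax problem, for the initial states of \cite{kil}. One of them has a factor free of $n$, whereas a factor of order $\gamma^2/(\gamma^2-\gl^2)$ can be unavoidable for all of them. The sharp leading constant is $\varphi^{-5}$, where $\varphi$ is the golden ratio.

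Two ideas from operator theory are related to the analysis. A factor of the form $\gamma^2/(\gamma^2-\gl^2)$ is known to bound the loss in squared $\mathcal{H}_2$ norm of central interpolants \cite{klw,foias}, and \eqref{eq:new} may be read as a counterpart for worst-case regret. Our passage from Hankel norms to induced norms adapts an argument of Culiuc and Treil \cite{culiuc}.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, the energy norm of a signal, or the induced norm. Operators on signals are block matrices indexed by time. They are \textit{causal} if lower triangular, \textit{strictly causal} if the diagonal also vanishes, and \textit{anticausal} if upper triangular. The \textit{corner} $X^{[t]}$ keeps the blocks of $X$ with row index at most $t$ and column index at least $t$, and is zero elsewhere. The Hankel norm is $\|X\|_H:=\sup_t\|X^{[t]}\|$. We write $\varphi=(1+\sqrt5)/2$.

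\section{PRELIMINARIES}

Consider the system
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t, \label{eq:model}
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$ and $u_t\in\mathbb{R}^m$, and the cost
\begin{equation*}
J(u,w;x_0)=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big).
\end{equation*}
The horizon $T$ may be infinite, in which case the terminal term is absent. Throughout, $Q,Q_T\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q)$ is detectable. Disturbances belong to the space $\mathcal{L}_2$ of square summable signals on $0\leq t<T$. A policy $\mu$ is any deterministic rule, possibly nonlinear, that chooses $u_t$ from $x_0,\dots,x_t$, or equivalently from $x_0,w_0,\dots,w_{t-1}$.

\subsection{The $\Hinf$ Problem}

A policy is called \textit{minimax} at $x_0$ if it attains
\begin{equation*}
\inf_{\mu}\sup_{\|w\|\leq1}J(\mu,w;x_0).
\end{equation*}
Let $J^\star(w;x_0):=\min_uJ(u,w;x_0)$ be the optimal offline cost. The causal and noncausal attenuation levels are
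\begin{equation*}
\gl^2:=\inf_\mu\sup_{w\neq0}\frac{J(\mu,w;0)}{\|w\|^2},\qquad
\gnc^2:=\sup_{w\neq0}\frac{J^\star(w;0)}{\|w\|^2},
\end{equation*}
so that $\gnc\leq\gl$.

\subsection{Regret Definition}

The dynamic regret of $\mu$ on the disturbance $w$ is
\begin{equation*}
\Reg(\mu,w):=J(\mu,w;x_0)-J^\star(w;x_0).
\end{equation*}
To express it, recall the linear quadratic regulator recursion
\begin{align*}
S_t&=R+B^\top P_{t+1}B,\qquad K_t=S_t^{-1}B^\top P_{t+1}A,\\
P_t&=Q+A^\top P_{t+1}A-K_t^\top S_tK_t,\qquad P_T=Q_T,
\end{align*}
and let $F_t:=A-BK_t$. For $T=\infty$ the constant stabilizing solution is used. Define the anticausal operator $N$ by
\begin{equation}
(Nw)_t=S_t^{-1/2}B^\top g_t,\quad g_t=P_{t+1}w_t+F_{t+1}^\top g_{t+1}. \label{eq:N}
\end{equation}
In backward recursions of this kind the term containing $F_T$ is zero if $T<\infty$, and the unique square summable solution is taken if $T=\infty$. Each corner $N^{[t]}$ factors through $g_t\in\mathbb{R}^n$, so its rank is at most $n$. We set
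\begin{equation*}
\sigma:=\|N\|_H.
\end{equation*}
The next identity is known in several forms \cite{goelpower,foster,zhang}.

\begin{lemma}\label{lem:regret}
For all $x_0$, $u$ and $w\in\mathcal{L}_2$, it holds that $J(u,w;x_0)-J^\star(w;x_0)=\|e\|^2$, where
\begin{equation}
e_t:=S_t^{1/2}(u_t+K_tx_t)+(Nw)_t. \label{eq:e}
\end{equation}
\end{lemma}

\textit{Proof}: Let $U_t:=x_t^\top P_tx_t+2x_t^\top F_t^\top g_t$. Completing the square in $u_t$ gives
\begin{equation*}
x_t^\top Qx_t+u_t^\top Ru_t+U_{t+1}-U_t=\|e_t\|^2+r_t,
\end{equation*}
where $r_t=w_t^\top P_{t+1}w_t+2w_t^\top F_{t+1}^\top g_{t+1}-\|(Nw)_t\|^2$ does not depend on $u$. Sum over $t$, and note that an offline input can make $e=0$. For $T=\infty$, finiteness of $J$ or of $\|e\|$ implies $x\in\mathcal{L}_2$, by detectability or by stability of $F$ respectively, and hence $U_t\to0$. \hfill$\square$

\section{REGRET BOUNDS FOR $\Hinf$ CONTROL}

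\subsection{The Worst-Case Disturbance}

Fix $\gamma>\gl$. We use the following standard facts \cite[Ch.~3]{basar}, \cite[App.~B]{green}. The equations
\begin{align*}
\Lambda_t&=I+(BR^{-1}B^\top-\gamma^{-2}I)M_{t+1},\\
M_t&=Q+A^\top M_{t+1}\Lambda_t^{-1}A,\qquad M_T=Q_T,
\end{align*}
have a solution $M_t\succeq0$ with $\Xi_t:=\gamma^2I-M_{t+1}\succ0$. Put
\begin{align*}
\bar A_t&:=\Lambda_t^{-1}A,& K_t^\infty&:=R^{-1}B^\top M_{t+1}\bar A_t,\\
F_t^\infty&:=A-BK_t^\infty,& Z_t&:=\gamma^{-2}M_{t+1}\bar A_t,
\end{align*}
so that $\bar A_t=F_t^\infty+Z_t$. For $T=\infty$ the solution is constant, and both $F^\infty$ and $\bar A$ are Schur stable.

The $\Hinf$ controller $\mu^\infty$ is the feedback $u_t=-K_t^\infty x_t$. The worst-case disturbance and the gap are
\begin{equation*}
w_t^\star:=Z_tx_t^\infty,\qquad \Delta w:=w-w^\star,
\end{equation*}
where $x_{t+1}^\infty=\bar A_tx_t^\infty$ and $x_0^\infty=x_0$. The setting of \cite{kil} is the \textit{saddle-point case}, in which $x_0$ and $\gamma$ are such that $\|w^\star\|=1$. This is assumed only where stated.

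We measure a policy by its \textit{regret gain}
\begin{equation*}
\kappa(\mu):=\sup_{w\in\mathcal{L}_2,\ w\neq w^\star}\frac{\Reg(\mu,w)}{\|\Delta w\|^2}.
\end{equation*}
For a bounded strictly causal $X$, let $\mu_X$ be the policy
\begin{equation*}
u_t=-K_tx_t+S_t^{-1/2}\big((X\Delta w)_t-(Nw^\star)_t\big).
\end{equation*}
By Lemma \ref{lem:regret},
\begin{equation}
\Reg(\mu_X,w)=\|(N+X)\Delta w\|^2. \label{eq:muX}
\end{equation}
The choice $X=0$ is the certainty equivalent controller with prediction $w^\star$. The following benchmark is the result of \cite{sabag}, centered at $w^\star$ and stated for either horizon.

\begin{proposition}\label{pr:opt}
$\min_\mu\kappa(\mu)=\sigma^2$, and the minimum is attained by a policy $\mu_X$.
\end{proposition}

\textit{Proof}: Let $v\neq0$ vanish before time $t$. Under any policy, the disturbances $w^\star\pm v$ produce the same states and inputs up to time $t$. On these times the two signals \eqref{eq:e} differ by $2N^{[t]}v$, so one of them has norm at least $\|N^{[t]}v\|$. Hence $\kappa(\mu)\geq\sigma^2$. Arveson's distance formula \cite{arveson} states that the minimum of $\|N+X\|$ over bounded strictly causal $X$ equals $\|N\|_H$. Now apply \eqref{eq:muX}. \hfill$\square$

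\subsection{Regret Analysis}

Both horizons are treated together. Define the quadratic form
\begin{equation}
W(v):=\gamma^2\|v\|^2-J^\star(v;0)\geq(\gamma^2-\gnc^2)\|v\|^2. \label{eq:W}
\end{equation}
The first step is an exact factorization of the regret.

\begin{lemma}\label{lem:fact}
There are bounded operators $Y$ and $V$, independent of $x_0$, with $Y$ anticausal and $V$ causal with a bounded causal inverse, for which $E:=YV$ has the following properties. The operator $E-N$ is strictly causal, and
\begin{align}
\Reg(\mu^\infty,w)&=\|E\Delta w\|^2,\label{eq:exact}\\
\|Ev\|^2+\|Vv\|^2&=W(v)\label{eq:energy}
\end{align}
for all $w,v\in\mathcal{L}_2$. Moreover, every policy satisfies
\begin{equation}
\begin{split}
J(\mu,w;x_0)={}&x_0^\top M_0x_0+\gamma^2\|w\|^2\\
&+\Reg(\mu,w)-W(\Delta w).
\end{split}\label{eq:cost}
\end{equation}
\end{lemma}

\textit{Proof}: Along the closed loop of $\mu^\infty$, let $d_t:=w_t-Z_tx_t$ and $\nu_t:=\Xi_t^{1/2}d_t$. The deviation $\xi:=x-x^\infty$ satisfies $\xi_0=0$, $d_t=\Delta w_t-Z_t\xi_t$ and
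\begin{equation*}
\xi_{t+1}=F_t^\infty\xi_t+\Delta w_t=\bar A_t\xi_t+d_t.
\end{equation*}
Thus $\nu=V\Delta w$, where $V$ and $V^{-1}$ are bounded and causal.

Next let $\Theta_t:=P_{t+1}F_t^\infty-M_{t+1}\bar A_t$. The definitions of the gains and of $M_t$ give
\begin{align*}
B^\top\Theta_t&=S_t(K_t-K_t^\infty),\\
A^\top\Theta_t&=Q+A^\top P_{t+1}A-K_t^\top S_tK_t^\infty-M_t,
\end{align*}
and therefore $F_t^\top\Theta_t=P_t-M_t$. For $h_t:=g_t+\Theta_tx_t$ it follows that $e_t=S_t^{-1/2}B^\top h_t$ and
\begin{equation*}
F_t^\top h_t=F_t^\top g_t+(P_t-M_t)x_t.
\end{equation*}
The last equation also holds at a finite terminal time, since $P_T=M_T$. Using it at time $t+1$ together with \eqref{eq:N},
\begin{align*}
h_t&=P_{t+1}x_{t+1}+F_{t+1}^\top g_{t+1}-M_{t+1}\bar A_tx_t\\
&=F_{t+1}^\top h_{t+1}+M_{t+1}(x_{t+1}-\bar A_tx_t)\\
&=F_{t+1}^\top h_{t+1}+M_{t+1}\Xi_t^{-1/2}\nu_t.
\end{align*}
As $h$ is square summable, $e=Y\nu$ for a bounded anticausal $Y$ that does not depend on $x_0$. This proves \eqref{eq:exact}. For $x_0=0$ we have $w^\star=0$, and \eqref{eq:e} gives $((E-N)w)_t=S_t^{1/2}(K_t-K_t^\infty)x_t$. Hence $E-N$ is strictly causal.

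Finally, completing the square in $w_t$ gives, along the same closed loop,
\begin{multline*}
x_t^\top Qx_t+u_t^\top Ru_t+x_{t+1}^\top M_{t+1}x_{t+1}\\
=x_t^\top M_tx_t+\gamma^2\|w_t\|^2-\|\nu_t\|^2.
\end{multline*}
Summing, $J(\mu^\infty,w;x_0)=x_0^\top M_0x_0+\gamma^2\|w\|^2-\|V\Delta w\|^2$. Subtracting \eqref{eq:exact} yields
\begin{equation*}
J^\star(w;x_0)=x_0^\top M_0x_0+\gamma^2\|w\|^2-\|V\Delta w\|^2-\|E\Delta w\|^2.
\end{equation*}
The case $x_0=0$ is \eqref{eq:energy}, and the general case then gives \eqref{eq:cost}. \hfill$\square$

The second step bounds the norm of an anticausal operator by its Hankel norm. In the time-invariant case the bound follows from the classical estimate by twice the sum of the Hankel singular values \cite{enns,glover}. The finite horizon requires a time-varying version. Its proof follows the Bellman function with a parameter of \cite{culiuc}, an idea attributed there to Nazarov, and uses Bernstein's inequality in the last step.

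\begin{lemma}\label{lem:hankel}
If $Y$ is bounded and anticausal, and all its corners have rank at most $n$, then $\|Y\|\leq2n\|Y\|_H$.
\end{lemma}

\textit{Proof}: By passing to finite sections and scaling, we may assume $T<\infty$ and $\|Y\|_H=1$. Fix a signal $\nu$ and $r>0$, and for $-1\leq t\leq T$ let
\begin{equation*}
\Psi_t:=\min_{\zeta}\ \|\zeta\|^2+r\|Y^{[t]}(\nu-\zeta)\|^2.
\end{equation*}
Then $\Psi_{-1}=\Psi_T=0$. The minimizer $\zeta^{(t)}$ vanishes before time $t$ and satisfies $\nu-\zeta^{(t)}=(I+rY^{[t]\top}Y^{[t]})^{-1}\nu$. Let $y_t(r)$ be the block at time $t$ of $Y^{[t]}(\nu-\zeta^{(t)})$.

To bound $\Psi_{t-1}$, take $\zeta$ to be $\zeta^{(t)}$ with $\nu_{t-1}$ inserted at time $t-1$. Then $Y^{[t-1]}(\nu-\zeta)$ is $Y^{[t]}(\nu-\zeta^{(t)})$ with the block at time $t$ set to zero. Hence, for $0\leq t\leq T$,
\begin{equation*}
\Psi_{t-1}\leq\Psi_t+\|\nu_{t-1}\|^2-r\|y_t(r)\|^2,
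\end{equation*}
where $\nu_{-1}=0$ and $y_T=0$. Summing gives
\begin{equation}
r\sum_t\|y_t(r)\|^2\leq\|\nu\|^2\qquad\text{for all }r>0. \label{eq:param}
\end{equation}

By the singular value decomposition of $Y^{[t]}$,
\begin{equation*}
y_t(r)=\frac{p_t(r)}{\prod_{i=1}^n(1+r\lambda_{t,i})},\qquad0\leq\lambda_{t,i}\leq1,
\end{equation*}
where $p_t$ is a vector polynomial of degree at most $n-1$. Since $Y$ is anticausal, $p_t(0)=(Y\nu)_t$. The function
\begin{equation*}
f_t(\omega):=\tan(\omega/2)\cos^{2n}(\omega/2)\,p_t\big(\tan^2(\omega/2)\big)
\end{equation*}
is a homogeneous polynomial of degree $2n$ in $\sin(\omega/2)$ and $\cos(\omega/2)$. It is therefore a trigonometric polynomial of degree at most $n$ in $\omega$. For $r=\tan^2(\omega/2)$,
\begin{equation*}
\|f_t(\omega)\|^2=\frac{r\|p_t(r)\|^2}{(1+r)^{2n}}\leq r\|y_t(r)\|^2.
\end{equation*}
By \eqref{eq:param} and continuity, the stacked function $f=(f_t)_t$ satisfies $\|f(\omega)\|\leq\|\nu\|$ for all $\omega$. Bernstein's inequality, applied to the inner product of $f$ with an arbitrary unit vector, gives $\|f'(0)\|\leq n\|\nu\|$. Since $f'(0)=Y\nu/2$, the claim follows. \hfill$\square$

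We can now state the main result.

\begin{theorem}\label{th:main}
For every finite or infinite horizon, $\gamma>\gl$, $x_0\in\mathbb{R}^n$ and $w\in\mathcal{L}_2$,
\begin{equation}
\Reg(\mu^\infty,w)\leq\min\Big\{1,\frac{4n^2\sigma^2}{\gamma^2-\gnc^2}\Big\}\,W(\Delta w). \label{eq:main}
\end{equation}
In particular the regret is at most \eqref{eq:new}, and
\begin{equation}
\kappa(\mu^\infty)=\|E\|^2\leq\frac{4n^2\gamma^2}{\gamma^2-\gnc^2}\,\min_\mu\kappa(\mu). \label{eq:ratio}
\end{equation}
\end{theorem}

\textit{Proof}: Write $Y=NV^{-1}+(E-N)V^{-1}$. The second term is strictly causal, so its corners vanish. Also, $V^{-1}$ preserves the signals that vanish before time $t$. On such signals, therefore, $Y^{[t]}=N^{[t]}V^{-1}$. The corners of $Y$ thus have rank at most $n$ and norm at most $\sigma\|V^{-1}\|$, and Lemma \ref{lem:hankel} gives
\begin{equation}
\|Y\|\leq2n\sigma\|V^{-1}\|. \label{eq:a}
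\end{equation}
Conversely, \eqref{eq:W} and \eqref{eq:energy} with $v=V^{-1}\nu$ give
\begin{equation}
(\gamma^2-\gnc^2)\|V^{-1}\|^2\leq1+\|Y\|^2. \label{eq:b}
\end{equation}
These two inequalities need not bound either norm, but they imply
\begin{equation*}
\frac{\|Y\|^2}{1+\|Y\|^2}\leq\min\Big\{1,\frac{4n^2\sigma^2}{\gamma^2-\gnc^2}\Big\}.
\end{equation*}
This suffices. Indeed, by \eqref{eq:energy},
\begin{equation*}
\|Ev\|^2\leq\|Y\|^2\|Vv\|^2=\|Y\|^2\big(W(v)-\|Ev\|^2\big),
\end{equation*}
so $\|Ev\|^2\leq W(v)\|Y\|^2/(1+\|Y\|^2)$. With \eqref{eq:exact} this proves \eqref{eq:main}. The other claims follow from $W(v)\leq\gamma^2\|v\|^2$ and Proposition \ref{pr:opt}. \hfill$\square$

\textit{Remark}: The coefficient in \eqref{eq:new} never exceeds $\gnc^2+4n^2\sigma^2$, a number independent of both $\gamma$ and $x_0$. In the saddle-point case, $\kappa(\mu^\infty)$ is unchanged if the supremum is restricted to $\|w\|\leq1$, the class considered in \cite{kil}. To see this, take a unit signal $v$ with $\langle v,w^\star\rangle\neq0$. The gap $\Delta w=-2\langle v,w^\star\rangle v$ gives $\|w\|=1$, and such $v$ are dense in the unit sphere.

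\subsection{Tightness}

For $\theta\in(0,1)$, let $\mathcal{C}(n,\theta)$ be the supremum of $\kappa(\mu^\infty)/\sigma^2$ over all infinite horizon problems with $n$ states, one input, $Q\succ0$, $\sigma>0$, $\gamma>\gl$, $\gnc=\theta\gamma$ and $\|w^\star\|=1$.

\begin{theorem}\label{th:tight}
For all $n\geq2$ and $\theta\in(0,1)$,
\begin{equation*}
\frac{(2n-3)^2}{1-\theta^2}\leq\mathcal{C}(n,\theta)\leq\frac{4n^2}{1-\theta^2}.
\end{equation*}
Moreover, $\lim_{\theta\to0}\mathcal{C}(n,\theta)=4n^2$ for every $n\geq1$.
\end{theorem}

\textit{Proof}: The upper bounds follow from \eqref{eq:ratio}. The lower bounds are obtained in four steps.

\textit{1) A weighted projection.} For $T=\infty$, the operators $N$, $Y$, $V$ and $E=YV$ are Toeplitz. We identify them with their symbols on the unit circle, with $z$ the forward shift, so that $\|E\|=\|E\|_\infty$. Let $\mathcal{S}$ be the space of square integrable row functions containing only negative powers of $z$. For a continuous weight $\Omega(z)\succ0$, let $\mathcal{E}(N,\Omega)$ be the unique element $f\in N+\mathcal{S}$ such that $f\Omega^{-1}$ contains no negative powers. It is the element of $N+\mathcal{S}$ that minimizes $\int f\Omega^{-1}f^*$. By Lemma \ref{lem:fact}, $E-N\in\mathcal{S}$, and $E(V^*V)^{-1}=Y(V^{-1})^*$ contains no negative powers. Hence $E=\mathcal{E}(N,V^*V)$.

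The difference $f-N$ solves a linear equation in $\mathcal{S}$ whose operator, the compression of multiplication by $\Omega^{-1}$, is uniformly positive. Thus uniform convergence of $(N,\Omega)$, with a positive definite limiting weight, implies convergence of $\mathcal{E}$ in mean square. The supremum norm is lower semicontinuous under such convergence. Therefore
\begin{equation*}
\Gamma(N,\Omega):=\|\mathcal{E}(N,\Omega)\|_\infty^2/\|N\|_H^2
\end{equation*}
is lower semicontinuous under uniform convergence wherever $N\neq0$ and $\Omega\succ0$. It is invariant under positive scaling of either argument.

\textit{2) Weak actuation.} Consider
\begin{equation*}
x_{t+1}=Ax_t+\varepsilon bu_t+Dw_t,
\end{equation*}
with $A\neq0$ Schur stable, $D$ invertible, $Q\succ0$ and $R=1$. In the coordinates $D^{-1}x$ this has the form \eqref{eq:model}. Let $P^0=Q+A^\top P^0A$ and
\begin{align*}
G(z)&:=Q^{1/2}(zI-A)^{-1}D,\\
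N_0(z)&:=b^\top(I-zA^\top)^{-1}P^0D,
\end{align*}
and suppose $N_0\neq0$. As $\varepsilon\to0$, we have $P\to P^0$ and $N/\varepsilon\to N_0$ uniformly. Moreover,
\begin{equation*}
(1-O(\varepsilon^2))\|Gv\|^2\leq J^\star(v;0)\leq\|Gv\|^2.
\end{equation*}
Hence $\gnc\to\|G\|_\infty$, while $u=0$ shows that $\gl\leq\|G\|_\infty$. The level $\gamma:=\gnc/\theta$ therefore exceeds $\gl$ for small $\varepsilon$. Since $M\succ0$ and $A\neq0$, we have $Z\neq0$, so some $x_0$ gives $\|w^\star\|=1$.

Theorem \ref{th:main} gives $\|E\|=O(\varepsilon)$. By \eqref{eq:energy}, the Toeplitz operator $V^*V$ then converges in norm to $\theta^{-2}\|G\|_\infty^2I-G^*G$, so its symbol converges uniformly. By Step 1,
\begin{equation}
\mathcal{C}(n,\theta)\geq\Gamma\big(N_0,\ \theta^{-2}\|G\|_\infty^2I-G^*G\big). \label{eq:weak}
\end{equation}

\textit{3) Reduction to scalar functions.} Take distinct numbers $a_1,\dots,a_n\in[0,1)$, not all zero, and any nonzero functions
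\begin{equation*}
\bar N(z)=\sum_{i=1}^n\frac{\beta_i}{1-a_iz},\qquad\bar G(z)=\sum_{i=1}^n\frac{c_i}{z-a_i}
\end{equation*}
with real coefficients. Let $A=\mathrm{diag}(a_i)$, $Q=cc^\top+\eta I$ and $D=[\mathbf{1}\ 0\ \cdots\ 0]+\eta'I$, where $\mathbf{1}$ is the vector of ones and $\eta,\eta'>0$. Each $(P^0\mathbf{1})_i$ is a nonconstant affine function of $\eta$, hence nonzero for small $\eta$. Put $b_i:=\beta_i/(P^0\mathbf{1})_i$. Letting $\eta'\to0$ and then $\eta\to0$, we get $N_0\to[\bar N\ 0\ \cdots\ 0]$ and $G^*G\to\mathrm{diag}(|\bar G|^2,0,\dots,0)$ uniformly. Thus \eqref{eq:weak} and Step 1 give
\begin{equation}
\mathcal{C}(n,\theta)\geq\Gamma(\bar N,\bar\Omega),\quad\bar\Omega:=\theta^{-2}\|\bar G\|_\infty^2-|\bar G|^2. \label{eq:scalar}
\end{equation}
Suppose $\bar\Omega=|\bar V|^2$, with $\bar V$ and $1/\bar V$ analytic on $|z|\geq1$, including infinity. Then, reading $1/0$ as $\infty$,
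\begin{equation}
\mathcal{E}(\bar N,\bar\Omega)(z)=\sum_{i=1}^n\frac{\bar V(z)}{\bar V(1/a_i)}\,\frac{\beta_i}{1-a_iz}. \label{eq:proj}
\end{equation}
Indeed, the right side minus $\bar N$ is analytic on $|z|\geq1$ and vanishes at infinity, and the right side divided by $|\bar V|^2$ contains no negative powers.

\textit{4) Choice of the poles.} We combine a narrow notch in $\bar G$ with widely separated poles in $\bar N$. The latter form the classical extremal example for the estimate of \cite{enns,glover}. Let $n\geq2$ and $\tau\in(0,1)$. For $i<n$ put $a_i=1-\tau^{i-1}$ and $\beta_i=1-a_i^2$. Put $\beta_n=0$ and $a_n=a$, with $a$ close to $1$. Since $a_1=0$, we may take
\begin{equation*}
\bar G(z)=\frac{\psi(z)}{z},\qquad\psi(z):=\frac{(1+a)(z-1)}{2(z-a)}.
\end{equation*}
The function $2\psi-1=(az-1)/(z-a)$ has modulus one on the circle and at most one outside it. Hence $\mathrm{Re}\,\psi\leq1$ for $|z|\geq1$, $\mathrm{Re}\,\psi=|\psi|^2$ on the circle, and $\|\bar G\|_\infty=\psi(-1)=1$. It follows that
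\begin{equation*}
\bar V:=\theta^{-1}\Big(1-\big(1-\sqrt{1-\theta^2}\big)\psi\Big)
\end{equation*}
has positive real part for $|z|\geq1$ and satisfies $|\bar V|^2=\bar\Omega$ on the circle. Now $\psi(1)=0$, while $\psi(1/a_i)\to1$ for $i<n$ as $a\to1$. The value of \eqref{eq:proj} at $z=1$ therefore tends to
\begin{equation}
(1-\theta^2)^{-1/2}\sum_{i<n}(1+a_i). \label{eq:peak}
\end{equation}

The Hankel matrix of $\bar N$ is $\sum_{i<n}\ell_i\ell_i^\top$, where the $\ell_i=\sqrt{1-a_i^2}\,(1,a_i,a_i^2,\dots)^\top$ are unit vectors. For $i\neq j$,
\begin{equation*}
0\leq\ell_i^\top\ell_j=\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}\leq2\sqrt\tau.
\end{equation*}
As $\tau\to0$, therefore, $\|\bar N\|_H\to1$, and the sum in \eqref{eq:peak} tends to $2n-3$. With \eqref{eq:scalar} this proves the first claim.

For the second, take $a_i=1-\tau^i$ and $\beta_i=1-a_i^2$ for all $i\leq n$, and any $\bar G\neq0$. As $\theta\to0$, $\theta^2\bar\Omega$ tends uniformly to a positive constant, and $\mathcal{E}(\bar N,1)=\bar N$. Hence $\liminf_{\theta\to0}\mathcal{C}(n,\theta)\geq\bar N(1)^2/\|\bar N\|_H^2$, which tends to $4n^2$ as $\tau\to0$. \hfill$\square$

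\section{MINIMAX CONTROLLERS OF LOW REGRET}

In this section we ask whether the loss found above belongs to the particular feedback $\mu^\infty$ or to minimax optimality itself. Assume $\|w^\star\|=1$. By \eqref{eq:cost}, every policy pays at least $x_0^\top M_0x_0+\gamma^2$ on $w^\star$. A policy is therefore minimax if
\begin{equation}
\Reg(\mu,w)\leq W(\Delta w) \label{eq:mm}
\end{equation}
for all $w$, as is the case for $\mu^\infty$. Conversely, every minimax policy satisfies \eqref{eq:mm} whenever $\|w\|=1$.

Let $\kmm$ be the infimum of $\kappa(\mu)$ over all minimax policies, including nonlinear ones. Recall that $\kappa$ is a supremum over all of $\mathcal{L}_2$.

\begin{theorem}\label{th:mm}
For every horizon, if $\gamma>\gl$ and $\|w^\star\|=1$, then
\begin{equation}
\kmm\leq\sigma^2\bigg(1+\frac{\varphi^{-5/2}\,\gl}{\sqrt{\gamma^2-\gl^2}}\bigg)^2. \label{eq:mmbound}
\end{equation}
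There is a family of such problems with $n=2$, $m=1$ and $T=2$, along which $\gl/\gamma\to1$ and
\begin{equation}
\frac{\kmm}{\sigma^2}=\big(\varphi^{-5}+o(1)\big)\frac{\gamma^2}{\gamma^2-\gl^2}. \label{eq:mmsharp}
\end{equation}
\end{theorem}

\textit{Proof}: Put $\delta:=\gamma^2-\gl^2$ and $q:=1/\varphi$, so that $q^2+q=1$.

\textit{1) Upper bound.} By Proposition \ref{pr:opt} there is an operator $E_0$ with $E_0-N$ strictly causal and $\|E_0\|=\sigma$. Now apply Lemma \ref{lem:fact} at a sequence of levels decreasing to $\gl$. The resulting operators are uniformly bounded by \eqref{eq:energy}, so a subsequence has a weak operator limit $E_1$. Then $E_1-N$ is strictly causal, and
\begin{equation*}
\|E_1v\|^2\leq\gl^2\|v\|^2-J^\star(v;0)=W(v)-\delta\|v\|^2.
\end{equation*}
If $\sigma^2\leq\delta$, then $\|E_0v\|^2\leq\delta\|v\|^2\leq W(v)$. By \eqref{eq:muX} and \eqref{eq:mm}, the policy $\mu_{E_0-N}$ is minimax, and $\kmm=\sigma^2$.

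Otherwise define $p\in(0,1)$ by $\sigma^2/\delta=(1+p)/(1-p)$, and let $E_p:=(1-p)E_0+pE_1$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\|E_pv\|^2\leq\Big(\frac{(1-p)^2\sigma^2}{\delta}+p^2\Big)\big(\delta\|v\|^2+\|E_1v\|^2\big).
\end{equation*}
The first factor equals one and the second is at most $W(v)$. Hence $\mu_{E_p-N}$ is minimax, with regret gain $\|E_p\|^2\leq(\sigma+p\gl)^2$. Finally,
\begin{equation*}
\frac{\delta p^2}{\sigma^2}=\frac{p^2(1-p)}{1+p}\leq q^5,
\end{equation*}
because the middle expression is maximal on $[0,1]$ at $p=q$. This proves \eqref{eq:mmbound}.

\textit{2) Lower bound.} The example encodes a $2\times2$ matrix completion problem of the type studied by Parrott \cite{parrott}. For small $s>0$, let $c=\sqrt{1-s^2}$, $T=2$, $Q=0$, $R=s^3$ and $Q_T=C^\top C$, where
\begin{equation*}
C=\begin{bmatrix}s&s^3\\c&0\end{bmatrix},\quad
A=C^{-1}\begin{bmatrix}0&0\\s&0\end{bmatrix},\quad
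B=\begin{bmatrix}0\\s^{-3}\end{bmatrix}.
\end{equation*}
The eigenvalues of $A$ are $s/c$ and $0$, so the standing assumptions hold. Let $\alpha$ be the first entry of $w_0$, let $w_1=(\beta,\beta')^\top$, and let $\chi$ be $s^2/c$ times the first entry of $x_0$. With $y:=s\beta+s^3\beta'$,
\begin{align}
J&=s^3(u_0^2+u_1^2)+(u_1+y)^2+(\chi+s\alpha+c\beta)^2,\notag\\
J^\star&=\frac{s^3y^2}{1+s^3}+(\chi+s\alpha+c\beta)^2,\notag\\
\Reg&=s^3u_0^2+(1+s^3)\Big(u_1+\frac{y}{1+s^3}\Big)^2.\label{eq:exreg}
\end{align}
The only nonzero block of $N$ is $[s\ \ s^3]/\sqrt{1+s^3}$, so $\sigma^2=s^2(1+o(1))$. The formula for $J^\star$ gives $\gnc\geq1$, and the policy $u_0=0$, $u_1=-c\alpha$ gives $\gl^2\leq1+O(s^3)$. Choose $\gamma^2:=1+q^3s^2$. Then $\gamma>\gl$ for small $s$, and
\begin{equation}
\sigma^2\gamma^2/\delta\to q^{-3}\qquad\text{as }s\to0. \label{eq:scale}
\end{equation}

Take $\chi\neq0$. By \eqref{eq:cost}, $w^\star$ maximizes $J^\star(w;x_0)-\gamma^2\|w\|^2$. The derivative of this function in $\alpha$ equals $2s\chi$ at $\alpha=\beta=0$, so the entries $\alpha,\beta$ of $w^\star$ are not both zero. Scale $x_0$ so that $\|w^\star\|=1$. Consider gaps whose only nonzero entries are $\Delta\beta$ and $\Delta\alpha=q's\Delta\beta$, where $q'$ is chosen with $|q'-q|\leq s$ so that this direction is not orthogonal to $w^\star$. For some $\Delta\beta\neq0$, the disturbance $w=w^\star+\Delta w$ then has norm one.

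Let $\mu$ be any minimax policy. Write its input at time $1$ on this disturbance as $u_1^\star-k\Delta\alpha$, where $u_1^\star$ is the optimal offline input for $w^\star$. By \eqref{eq:exreg},
\begin{equation*}
\Reg(\mu,w)\geq s^2(\Delta\beta)^2\Big(\frac{1}{1+s^3}-kq'\Big)^2.
\end{equation*}
On the other hand,
\begin{align*}
W(\Delta w)&\leq(\Delta\beta)^2\big[\gamma^2(1+q'^2s^2)-(c+q's^2)^2\big]\\
&=s^2(\Delta\beta)^2\big[q^3+(1-q)^2+O(s)\big],
\end{align*}
and $q^3+(1-q)^2=q^2$. Thus \eqref{eq:mm} forces $kq'\geq1-q-O(s)$, that is, $k\geq q-O(s)$, uniformly in $\mu$.

Now keep $\Delta\alpha$ and replace $\Delta\beta$ by zero. By causality $u_1$ does not change, so \eqref{eq:exreg} gives regret at least $k^2(\Delta\alpha)^2$ for a gap of norm $|\Delta\alpha|$. Hence $\kmm\geq q^2-O(s)$. With \eqref{eq:scale} this is the lower bound in \eqref{eq:mmsharp}, and \eqref{eq:mmbound} gives the matching upper bound. \hfill$\square$

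In this family $\gnc^2=1+O(s^3)$ as well. Up to a constant, the factor $\gamma^2/(\gamma^2-\gnc^2)$ of Theorem \ref{th:main} is therefore paid there by every minimax policy. The factor $n^2$, in contrast, can always be removed at the price of using memory and replacing $\gnc$ by $\gl$.

\section{NUMERICAL EXAMPLE}

Consider the scalar data $A=B=Q=R=1$ and $x_0=4$ used in \cite{kil}, here with $T=\infty$ so that closed forms are available. Then $P=\varphi$, $F=\varphi^{-2}$ and $N(z)=1/(1-Fz)$, so $\sigma^2=(1-F^2)^{-2}\approx1.37$. In terms of $M$,
\begin{equation*}
\bar A=\frac{M-1}{M},\quad F^\infty=2-M,\quad\gamma^2=\frac{M(M-1)}{M^2-M-1}.
\end{equation*}
The condition $\|w^\star\|=1$ reads $16(M^2-M-1)^2=2M-1$. Its root in $(\varphi,2)$ is $M\approx1.785$, which gives $\gamma^2\approx3.50$. Lemma \ref{lem:fact} yields
\begin{equation*}
E(z)=\frac{M(z-\bar A)}{\varphi(1-Fz)(z-F^\infty)},\qquad\|E\|^2\approx1.63.
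\end{equation*}

For these data the formulas of \cite{kil} give $k_1>118$ and $k_2>13.8$ in \eqref{eq:old}. The bound \eqref{eq:new} is about $3.50\|\Delta w\|^2$, and the exact gain is within $19\%$ of the best causal one. The certainty equivalent controller has gain $\|N\|^2=\varphi^2\approx2.62$. For errors of equal norm its worst-case regret is thus larger than that of the $\Hinf$ controller here, although the upper bounds of \cite{kil} are ordered the other way.

\section{CONCLUSIONS}

At any level above the optimal one, the regret of the state feedback $\Hinf$ controller is a quadratic form in the disturbance-reality gap. Its gain is within a factor $4n^2\gamma^2/(\gamma^2-\gnc^2)$ of the best causal gain, and infinite horizon examples show that the dimension and the attenuation margin can be costly simultaneously. In the saddle-point case another minimax controller avoids the dependence on the dimension, but in general none avoids the dependence on the margin. The exact value of $\mathcal{C}(n,\theta)$ for fixed $n$ and $\theta$ remains open. For initial states without a saddle point, Theorem \ref{th:main} covers the feedback at every level $\gamma>\gl$. It does not cover the nonlinear policies of \cite{mannini}, whose regret would be a natural subject for further study.

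\begin{thebibliography}{99}

\bibitem{basar} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems: A Dynamic Game Approach}, 2nd ed. Birkh\"auser, 1995.

\bibitem{green} M.~Green and D.~J.~N. Limebeer, \emph{Linear Robust Control}. Dover, 2012.

\bibitem{goelpower} G.~Goel and B.~Hassibi, ``The power of linear controllers in LQR control,'' arXiv:2002.02574, 2020.

\bibitem{foster} D.~Foster and M.~Simchowitz, ``Logarithmic regret for adversarial online control,'' in \emph{International Conference on Machine Learning}, pp.~3211--3221, 2020.

\bibitem{zhang} R.~Zhang, Y.~Li, and N.~Li, ``On the regret analysis of online LQR control with predictions,'' in \emph{American Control Conference}, pp.~697--703, 2021.

\bibitem{goel} G.~Goel and B.~Hassibi, ``Regret-optimal control in dynamic environments,'' arXiv:2010.10473, 2020.

\bibitem{sabag} O.~Sabag, G.~Goel, S.~Lale, and B.~Hassibi, ``Regret-optimal LQR control,'' arXiv:2105.01244, 2021.

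\bibitem{liu} J.~Liu and P.~Seiler, ``Regret of $H_\infty$ preview controllers,'' arXiv:2602.01420, 2026.

\bibitem{didinsky} G.~Didinsky and T.~Ba\c{s}ar, ``Design of minimax controllers for linear systems with non-zero initial states under specified information structures,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~2, no.~1, pp.~1--30, 1992.

\bibitem{mannini} D.~Mannini and J.~B. Rawlings, ``Disturbance attenuation regulator I-A: Signal bound finite horizon solution,'' arXiv:2601.10867, 2026.

\bibitem{kil} A.~Karapetyan, A.~Iannelli, and J.~Lygeros, ``On the regret of $\mathcal{H}_\infty$ control,'' in \emph{IEEE Conference on Decision and Control}, pp.~6181--6186, 2022. arXiv:2203.16237.

\bibitem{klw} V.~Kaftal, D.~Larson, and G.~Weiss, ``Quasitriangular subalgebras of semifinite von Neumann algebras are closed,'' \emph{Journal of Functional Analysis}, vol.~107, pp.~387--401, 1992.

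\bibitem{foias} C.~Foias and A.~E. Frazho, ``Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization,'' \emph{SIAM Journal on Mathematical Analysis}, vol.~23, pp.~984--994, 1992.

\bibitem{culiuc} A.~Culiuc and S.~Treil, ``The Carleson embedding theorem with matrix weights,'' arXiv:1508.01716, 2015.

\bibitem{arveson} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{Journal of Functional Analysis}, vol.~20, pp.~208--233, 1975.

\bibitem{enns} D.~F. Enns, ``Model reduction with balanced realizations: An error bound and a frequency weighted generalization,'' in \emph{IEEE Conference on Decision and Control}, pp.~127--132, 1984.

\bibitem{glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{International Journal of Control}, vol.~39, pp.~1115--1193, 1984.

\bibitem{parrott} S.~Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem,'' \emph{Journal of Functional Analysis}, vol.~30, pp.~311--328, 1978.

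\end{thebibliography}
\end{document}
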